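# The Capacity Region of the Gaussian Cooperative Two-User MAC to within a Quarter of a Bit in Full-Duplex and Half a Bit in Half-Duplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complex, single-antenna, two-user Gaussian multiple access channel (MAC) in which the users overhear each other, with independent noises and average power constraints. For all channel gains we determine its capacity region (a) to within 1/4 bit per user when the users are full-duplex (FD), and (b) to within 1/2 bit per user when they are half-duplex (HD) and may switch between listening and transmitting in a data-dependent way. The previous gaps, due to Tuninetti, were 2 and 4.82 bits. The FD outer bound is explicit and has three scalar parameters. The HD outer bound is single-letter and involves a union over input laws. Both remain valid when the users interact over the two cooperation links. In the FD case, neither the cut-set bound nor cooperation by the stronger user alone can give a gap of 1/4 bit.

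## I. Introduction

### A. The General Memoryless Two-User Cooperative MAC

Users 1 and 2 hold independent uniform messages $W_1,W_2$, of rates $R_1,R_2$, for node 3. The input of user $k$ at time $t\in[1:n]$ is a function of $W_k$ and of its past observations $Y_k^{t-1}$. The capacity region $\mathcal C$ is the closure of the set of rate pairs that can be decoded from $Y_3^n$ with vanishing average error probability.

We use the inner bound of Willems, van der Meulen and Schalkwijk [2], [3, Ch. 11]. Take any law $p(u)p(v_1,x_1|u)p(v_2,x_2|u)$ that meets the input constraints, and put $a_1=I(V_1;Y_2|X_2,U)$ and $a_2=I(V_2;Y_1|X_1,U)$. Then all nonnegative pairs satisfying the following inequalities are achievable:

$$
\begin{aligned}
R_1&\le a_1+I(X_1;Y_3|X_2,V_1,U), &&\text{(1a)}\\
R_2&\le a_2+I(X_2;Y_3|X_1,V_2,U), &&\text{(1b)}\\
R_1+R_2&\le a_1+a_2+I(X_1,X_2;Y_3|V_1,V_2,U), &&\text{(1c)}\\
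R_1+R_2&\le I(X_1,X_2;Y_3). &&\text{(1d)}
\end{aligned}
$$

### B. The Gaussian Cooperative MAC

After rotating inputs and outputs to remove phases, the FD channel is

$$
Y_1=\sqrt{c_2}X_2+Z_1,\qquad Y_2=\sqrt{c_1}X_1+Z_2,\qquad Y_3=\sqrt{s_1}X_1+\sqrt{s_2}X_2+Z_3. \tag{2}
$$

The noises are independent $\mathcal{CN}(0,1)$, and each input has average power at most one. The gains $s_k,c_k\ge0$ are fixed and known to all nodes. We do not order the users, and we write

$$m_k=\max\{s_k,c_k\},\qquad \Sigma_0=1+s_1+s_2 .$$

In the HD channel, modeled as in [1], [4], the input of user $k$ also contains a state $S_k\in\{0,1\}$. If $S_k=0$, the user listens and $X_k=0$. If $S_k=1$, it transmits and $Y_k=Z_k$.

### C. Capacity to within a Constant Gap

Logarithms are in base 2, and rates are per complex channel use. A region $\mathcal O\supseteq\mathcal C$ is *within $b$ bits* of capacity if

$$(R_1,R_2)\in\mathcal O\ \Longrightarrow\ \big((R_1-b)^+,(R_2-b)^+\big)\in\mathcal C .$$

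### D. Past Work

Tuninetti [1] obtained $b=2$ for FD and $b=4.82$ for HD, by comparing the cut-set bound with schemes in which only the stronger user listens. We know of no smaller published constants for this region. For the relay channel, which is the case $R_1=c_1=0$, a one-bit gap is known both in FD [6], [7] and in HD [8].

Dependence balance [18] was applied to the channel (2) by Tandon and Ulukus [9] and developed further by Gohari and Kramer [10]. The constraint (4c) below, and the conditioning behind it, come from [9].

Wu, Barnes and Özgür [11] improved the cut-set bound for the Gaussian relay channel with a noiseless relay link. Bai, Wu and Özgür [12] rederived that bound by optimal transport. The function $F$ below is the one in their bound, whose closed form appears in [14]. El Gamal, Gohari and Nair [13] treated general relay channels through the Csiszár–Körner–Marton identity. Our converses combine the auxiliary variable of [13] with the coupling of [12], and extend them to two messages, two-way interaction and HD nodes.

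The codes are built from [2] and from decode-forward (DF) and compress-forward (CF) [5], [17]. The new parts are the extended converses and the gap analyses.

### E. Paper Organization

Section II states the results. Section III proves the FD theorem and Section IV the HD theorem. Section V concludes.

## II. Main Contributions

For $A,B\ge0$ and $\sigma\in(0,1]$, let $F(A,B,\sigma)$ be the larger root of

$$(F-\sigma^2)(1+A+B-F)=\sigma^2AB. \tag{3}$$

Let $r_k=2^{R_k}$ and $\Sigma(p_1,p_2)=\Sigma_0+2\sqrt{s_1s_2(1-p_1)(1-p_2)}$. Define $\mathcal O^{\rm(FD)}$ as the set of nonnegative pairs that satisfy, for some $p_1,p_2\in[0,1]$ and $\sigma\in(0,1]$,

$$
\begin{aligned}
r_k&\le F(p_ks_k,p_kc_k,\sigma),\qquad k=1,2, &&\text{(4a)}\\
r_1r_2&\le\sigma^2\,\Sigma(p_1,p_2), &&\text{(4b)}\\
r_1r_2&\le\big(1+p_1(s_1+c_1)\big)\big(1+p_2(s_2+c_2)\big)-p_1p_2s_1s_2. &&\text{(4c)}
\end{aligned}
$$

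**Theorem 1** (proved in Section III). *For all gains in (2), the region $\mathcal O^{\rm(FD)}$ contains the FD capacity region and is within $1/4$ bit of it.*

The approach of [1] cannot reach this constant, for two reasons.

- *Both users must be allowed to listen.* Let $s_1=s_2=s$. As $c_1\to\infty$, DF gives user 1 a rate approaching $\log(1+4s)$. If user 2 ignores $Y_2$, then $R_1\le\log(1+s)$. The difference tends to 2 bits as $s\to\infty$.
- *The cut-set bound must be tightened.* Let $c_1=c_2=0$ and $s_1=s_2=s\to\infty$. An input correlation $\rho$ with $1-\rho^2=s^{-1/4}$ puts the symmetric rate $\frac12\log(4s)-o(1)$ in the cut-set region. The symmetric capacity is $\frac12\log(1+2s)$, which is asymptotically $1/2$ bit less.

Whenever user 1 helps user 2, we abbreviate $(s,c,m)=(s_2,c_2,m_2)$.

For the HD case, take $\sigma\in(0,1]$ and a law of $(S_1,X_1,X_2)$ with $\mathbb E|X_k|^2\le1$ and $X_1=0$ on $\{S_1=0\}$. Put

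$$
\gamma=\mathbb P[S_1=0],\quad P=\mathbb E\big[|X_2|^2\,\big|\,S_1=0\big],\quad \hat\sigma^2=1-\tfrac cm(1-\sigma^2),\quad f=\frac{F(sP,mP,\hat\sigma)}{1+mP},
$$

$$
I_D=\gamma\, I(X_2;\sqrt mX_2+Z_1|S_1=0)+(1-\gamma)\,I(X_2;Y_3|X_1,S_1=1).
$$

Terms with weight zero are omitted, and $c/m:=1$ if $m=0$. Let $\mathcal O_2$ be the closure of the union, over all these choices, of the nonnegative pairs with

$$
\begin{aligned}
R_2&\le I_D+\gamma\log f, &&\text{(5a)}\\
R_1+R_2&\le I(X_1,X_2;Y_3)+\gamma\log\sigma^2. &&\text{(5b)}
\end{aligned}
$$

Define $\mathcal O_1$ by exchanging the users, and let $\mathcal O^{\rm(HD)}=\mathcal O_1\cap\mathcal O_2$.

**Theorem 2** (proved in Section IV). *For all gains, the region $\mathcal O^{\rm(HD)}$ contains the HD capacity region and is within $1/2$ bit of it.*

- For each rate pair, the schemes need only one of the users to listen. They use data-dependent switching.
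- Setting $R_1=0$ halves the one-bit gap of [8] for the HD relay channel, and also allows an arbitrary relay-to-source link.

## III. The Full-Duplex Case

### A. Preliminaries

The three lemmas here are also used in Section IV. Write $L=1+A+B$, $M=\max\{A,B\}$, $\mu=\min\{A,B\}$ and $\omega=\sqrt{1-\sigma^2}$. Equation (3) is equivalent to

$$(F-1-A)(F-1-B)=\omega^2\big[(1+A)(1+B)-F\big]. \tag{6}$$

Comparing the two sides of (3) at $1+M$ and at $L$ shows that $1+M\le F\le L$. If $\mu>0$, put $\alpha=\mu/L$, $\beta=M/L$ and $u=1-F/L\in(0,\alpha]$. Then

$$\sigma^2=\frac{u(1-u)}{D},\qquad D=\alpha\beta+u(1-\alpha-\beta)=u(1-u)+(\alpha-u)(\beta-u). \tag{7}$$

Define

$$\Psi_\theta(A,B)=\max\Big\{(1-\theta)\log(1+M),\ \max_{0<\tau\le1}\big[(1-\theta)\log(L-B\tau)+\theta\log\tau\big]\Big\}.$$

**Lemma 1.** *The function $F=F(A,B,\sigma)$ satisfies:*

(a) $F\le\frac98+M+\omega\mu$.

(b) $F\le\frac43\max\{1+M,\ L-M\sigma^2\}$.

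(c) $\sigma^2\le1-\big(\frac F{1+A}-1\big)\big(\frac F{1+B}-1\big)$.

(d) *For $\theta\in(0,\frac12]$ and $\xi\in[0,1)$,*
$$(1-\theta)\log[F(1-\xi^2)]+\theta\log[\sigma^2(1+\xi)]\le\Psi_\theta(A,B)+\tfrac14 .$$

*Proof.* (a) By (6), $x=F-1-M\ge0$ solves $x(x+M-\mu+\omega^2)=\omega^2\mu(1+M)$, whose left side increases with $x$. At $x=\frac18+\omega\mu$ we have $x(M-\mu)\ge\omega^2\mu(M-\mu)$. Since $\frac14+\omega^2\ge\omega$, we also have $x^2+\omega^2x\ge\omega^2\mu^2+\omega^2\mu$. Adding the two proves (a).

(b) The case $\mu=0$ is trivial. Otherwise $D\ge\alpha\beta$, so
$$\min\{\alpha,\beta\sigma^2\}\le\sqrt{u(1-u)}\le u+\tfrac14(1-u).$$
Subtract from one and multiply by $L$.

Part (c) is immediate from (6). Part (d) is proved in Section III-D. ∎

**Lemma 2** ([12, Thm. 2.3]). *Suppose that $\mathbb E|Z|^2<\infty$ and $h(Z|\Theta)\ge\log(\pi e\nu^2)$ with $\nu>0$. Then $(\Theta,Z)$ can be coupled with a variable $G\sim\mathcal{CN}(0,1)$, independent of $\Theta$, such that $\operatorname{Re}\mathbb E[GZ^*]\ge\nu$.*

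*Proof.* Talagrand's inequality [15] bounds the squared Wasserstein distance to $\mathcal{CN}(0,1)$ by the relative entropy in nats. Applied to the conditional laws of $Z/\nu$, it gives a coupling with $\mathbb E|Z/\nu-G|^2\le\mathbb E|Z|^2/\nu^2-1$. Expand the square. ∎

The next lemma correlates the two receiver noises, as in Sato's argument [19].

**Lemma 3.** *Let $X$ be a function of $(\Theta,W)$ with $\mathbb E|X|^2\le P$. Let $Z,Z',G$ each be $\mathcal{CN}(0,1)$. Assume that $Z$ is independent of $X$, that each of $Z'$ and $G$ is independent of $(\Theta,W)$, and that $\operatorname{Re}\mathbb E[GZ^*]\ge\sigma$. Then for any $s,c\ge0$,*

$$I(W;\sqrt sX+Z'|\Theta)-I(W;\sqrt cX+Z|\Theta)\le\log\frac{F(sP,cP,\sigma)}{1+cP}.$$

*Proof.* The left side is unchanged if we take $Z'=\kappa G+\sqrt{1-\kappa^2}\,G'$, where $\kappa\in[0,1)$ and $G'\sim\mathcal{CN}(0,1)$ is independent of everything else. Put $Y=\sqrt sX+Z'$ and $\tilde Y=\sqrt cX+Z$. For any $a\ge0$, the left side is at most

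$$I(W;Y|\tilde Y,\Theta)=h(Y|\tilde Y,\Theta)-h(Z'|Z,\Theta,W)\le\log\frac{\mathbb E|Y-a\tilde Y|^2}{1-\kappa^2}.$$

With $A=sP$, $B=cP$ and $a=(\sqrt{AB}+\sigma\kappa)/(1+B)$,

$$\mathbb E|Y-a\tilde Y|^2\le(\sqrt A-a\sqrt B)^2+1+a^2-2a\kappa\sigma=\frac{L-2\sigma\kappa\sqrt{AB}-\sigma^2\kappa^2}{1+B}.$$

For $\sigma<1$ choose $\kappa=\sigma\sqrt{AB}/(F-\sigma^2)<1$. By (3), the last numerator then equals $F(1-\kappa^2)$. The case $\sigma=1$ follows by continuity. ∎

### B. Upper Bound

Fix a code, and let $T_t=(Y_1^{t-1},Y_2^{t-1})$. The joint density of $(W_1,W_2,T_t)$ is a factor free of $W_2$ times a factor free of $W_1$. Hence $X_{1,t}$ and $X_{2,t}$ are independent given $T_t$. Define

$$p_k=\frac1n\sum_t\mathbb E\operatorname{Var}(X_{k,t}|T_t),\qquad n\Delta=I(Z_1^n,Z_2^n;Y_3^n|W_1,W_2),\qquad \sigma^2=2^{-\Delta}.$$

*Sum rate.* The inputs are functions of $(W_1,W_2,Z_1^n,Z_2^n)$, so Fano's inequality gives

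$$n(R_1+R_2)\le h(Y_3^n)-n\log(\pi e)-n\Delta+o(n). \tag{8}$$

By conditional independence and Cauchy–Schwarz, the average of $\mathbb E[X_{1,t}X_{2,t}^*]$ has modulus at most $\sqrt{(1-p_1)(1-p_2)}$. Thus $Y_3$ has average power at most $\Sigma(p_1,p_2)$, and (8) gives (4b).

Also,
$$n(R_1+R_2)\le\sum_t h(Y_{1,t},Y_{2,t},Y_{3,t}|T_t)-3n\log(\pi e)+o(n).$$
After their conditional means are subtracted, the inputs are uncorrelated with average powers $p_1,p_2$. The Gaussian entropy bound then gives (4c).

*Individual rates.* By symmetry, take $k=2$. Put $\Omega=(W_1,Z_2^n)$ and $\Theta_t=(\Omega,Y_1^{t-1},Y_{3,t+1}^n)$. Fano's inequality and telescoping give

$$
\begin{aligned}
nR_2-o(n)&\le I(W_2;Y_3^n|\Omega)\\
&=I(W_2;Y_1^n|\Omega)+\sum_t\big[I(W_2;Y_{3,t}|\Theta_t)-I(W_2;Y_{1,t}|\Theta_t)\big].
\end{aligned}\tag{9}
$$

The pair $(\Omega,Y_1^{t-1})$ determines $X_{1,t}$ and $T_t$. Together with $W_2$ it determines $X_{2,t}$. This is the reason for revealing $Z_2^n$. In particular, the first term on the right of (9) is at most $n\log(1+p_2c_2)$.

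Next, $(\Theta_t,W_2)$ is a function of $(W_1,W_2,Z_2^n,Z_1^{t-1},Y_3^n)$. Therefore

$$\sum_tI(Z_{1,t};\Theta_t,W_2)\le I(Z_1^n;Y_3^n|W_1,W_2,Z_2^n)\le n\Delta. \tag{10}$$

Let $Q$ be an independent uniform time index, and set

$$\Theta=(\Theta_Q,Q),\quad X=X_{2,Q}-\mathbb E[X_{2,Q}|T_Q,Q],\quad Z=Z_{1,Q},\quad Z'=Z_{3,Q}.$$

Then $\mathbb E|X|^2=p_2$, and $Z$ is independent of $X$. No user observes $Y_3$, so $Z'$ is independent of $(\Theta,W_2)$. By (10), $h(Z|\Theta,W_2)\ge\log(\pi e\sigma^2)$.

Lemmas 2 and 3 now bound the sum in (9) by $n\log[F(p_2s_2,p_2c_2,\sigma)/(1+p_2c_2)]$, which gives (4a). Finally, let $n\to\infty$ along a subsequence on which $(p_1,p_2,\sigma)$ converges. The limit of $\sigma$ is positive by (4b).

### C. Achievability

We use two schemes.

**Superposition.** In (1), let
$$X_k=\sqrt{1-p_k}\,U+\sqrt{p_k-q_k}\,V_k+\sqrt{q_k}\,V_k',$$
with independent $\mathcal{CN}(0,1)$ components. Put $A_k=p_ks_k$, $B_k=p_kc_k$ and $q_k=p_k(1-\lambda_k)/(1+\lambda_kB_k)$, where $\lambda_k\in[0,1]$. The region becomes

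$$
\begin{aligned}
r_k&\le J_k:=1+\lambda_kB_k+(1-\lambda_k)A_k, &&\text{(11a)}\\
r_1r_2&\le J_1J_2-(1-\lambda_1)(1-\lambda_2)A_1A_2, &&\text{(11b)}\\
r_1r_2&\le\Sigma(p_1,p_2). &&\text{(11c)}
\end{aligned}
$$

Call the choice $\lambda_k=\mathbb 1\{c_k\ge s_k\}$ *greedy*. It gives $J_k=1+p_km_k$. It makes (11b) redundant if $p_1=0$, or if $c_k\ge s_k$ for some $k$.

**Forwarding.** The users employ independent Gaussian codebooks. The destination first decodes user 1, treating user 2 as noise, and subtracts its signal. This gives user 1 a noiseless link of rate $\log\Sigma_0-\log(1+s)$, which it shares between its own message and help for user 2.

Say that $(g,\Delta)$ is a *mode* if $g+\Delta$ forwarded bits per channel use raise the rate of user 2 from $\log(1+s)$ to $\log(1+s)+g$. The standard DF and CF codes for a noiseless relay link [5], [17] give the modes

$$\Big(\log\frac{1+m}{1+s},\ 0\Big)\qquad\text{and}\qquad\Big(\log\frac{1+s+c(1-\tau)}{1+s},\ -\log\tau\Big),\quad 0<\tau\le1.$$

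In the first, user 1 decodes and sends a bin index. In the second, it quantizes with noise variance $\tau/(1-\tau)$ and uses Wyner–Ziv binning.

Convex combinations of modes are modes, and a mode may be used on only a fraction of the blocks. So for any mode, every nonnegative pair with

$$\log(1+s)\le R_2\le\log(1+s)+g,\qquad R_1+R_2\le\log\Sigma_0-\Delta \tag{12}$$

is achievable. We also need the function

$$z(\tau)=\frac{\max\{1+m,\ 1+s+c(1-\tau)\}}{1+s}.$$

The product $\tau z(\tau)$ is nondecreasing on $(0,1]$. Indeed, wherever the second entry is the larger one, we have $c\tau\le\min\{s,c\}$ and hence $1+s+c-2c\tau>0$.

Now fix a point of $\mathcal O^{\rm(FD)}$ together with its parameters $(p_1,p_2,\sigma)$. Let

$$K=2^{1/4},\qquad x_k=\max\{1,r_k/K\},\qquad \eta=2\sqrt{s_1s_2}/\Sigma_0<1.$$

We must achieve $(\log x_1,\log x_2)$. There are four regimes.

*Regime 1: $x_k>1+m_k$ for some $k$, say $k=2$.*

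Write $\Sigma(p_1,p_2)=\Sigma_0(1+\xi)$. Since $\eta^2\le s/(1+s)$, we have $\xi^2\le(1-p_2)s/(1+s)$. Hence $1+p_2a\le(1-\xi^2)(1+a)$ for every $a\ge s$, and so
$$\Psi_\theta(p_2s,p_2c)\le\Psi_\theta(s,c)+(1-\theta)\log(1-\xi^2).$$
By (4a), (4b) and Lemma 1(d), for $0<\theta\le\frac12$,

$$(1-\theta)(R_2-\tfrac14)+\theta(R_1+R_2-\tfrac14)\le\Psi_\theta(s,c)+\theta\log\Sigma_0. \tag{13}$$

Monotonicity of $\tau z(\tau)$ gives $\Psi_{1/2}(s,c)=\frac12\log(1+m)$. At $\theta=\frac12$, (13) therefore reads

$$\big[R_2-\tfrac14-\log(1+m)\big]+\big[R_1+R_2-\tfrac14-\log\Sigma_0\big]\le0 .$$

The first bracket is positive, so (13) holds for $\theta\in[\frac12,1]$ as well.

The right side of (13) is the support function, in direction $(1-\theta,\theta)$, of the points $(\log(1+s)+g,\ \log\Sigma_0-\Delta)$ over the modes above. By the separation theorem, $(R_2-\frac14,\ R_1+R_2-\frac14)$ is dominated by a limit of convex combinations of these points. By (12), even $(R_1,R_2-\frac14)$ is achievable.

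*Regime 2: $x_k\le1+m_k$ for both $k$, and $x_1x_2\le\Sigma_0$.*

Use (11) with $p_1=p_2=1$ and the greedy choice. Constraint (11b) is either redundant or has right side $\Sigma_0$.

*Regime 3: $x_1x_2>\Sigma_0$ and one of the $x_k$, say $x_1$, equals one.*

Put $\rho=\sqrt{1-p_2}$, $h=K/\sigma^2>1$ and $\rho'=(1+\rho)/h-1$. By (4b),

$$\Sigma_0<x_2\le\Sigma_0(1+\eta\rho)/h\le\Sigma_0(1+\eta\rho').$$

Thus $0<\rho'<1$ and $h<2$. Moreover,

$$p_2=h(1+\rho')(2-h-h\rho')\le h(2-h)(1-\rho'^2).$$

Since $(1+\omega)(1-\omega^2)\le\frac{32}{27}<K$, we have $h\ge1+\omega$. It follows that $h(2-h)(1+\omega)\le h(1-\omega^2)=K$. Lemma 1(a) gives

$$r_2\le\tfrac98+p_2m(1+\omega)\le K\big(1+(1-\rho'^2)m\big).$$

So (11) achieves the target with the greedy choice and with $(0,1-\rho'^2)$ in place of $(p_1,p_2)$.

*Regime 4: $x_k=r_k/K$ for both $k$, and $r_1r_2>\sqrt2\,\Sigma_0$.*

Put $\rho=\sqrt{(1-p_1)(1-p_2)}$ and $\rho_0=\sqrt2-1$. By (4b), $\sigma^2(1+\eta\rho)>\sqrt2$, so $\eta\rho>\rho_0$. We use (11) with both power parameters equal to

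$$p=1-\delta,\qquad \delta=\frac{\eta\rho-\rho_0}{\sqrt2\,\eta}\le\frac{\rho-\rho_0}{\sqrt2}.$$

Then $\Sigma(p,p)=\Sigma(p_1,p_2)/\sqrt2$, so (11c) holds for the target. From here on $A_k=ps_k$ and $B_k=pc_k$. Let $u_k=p_k/p$, and label the users so that $u_1\le u_2$. We need three facts.

(i) *We have $u_2<1$ and $(1-u_1)(1-u_2)\ge\rho_0^2$.* Indeed, $\rho^2-\rho_0^2\ge2\sqrt2\rho_0\delta\ge\delta$, so $1-p_k\ge\rho^2>\delta$. Using $(1-p_1)+(1-p_2)\le1+\rho^2$,
$$(1-p_1-\delta)(1-p_2-\delta)\ge(\rho^2-\delta)(1-\delta)\ge\rho_0^2p^2 .$$
Consequently
$$u_1\le2-\sqrt2<K/2,\qquad u_2\le2\sqrt2-2,\qquad u_1u_2\le(2-\sqrt2)^2<\sqrt2/4.$$

(ii) *We have $u_1A_1+u_2A_2\le(2-\sqrt2)(A_1+A_2)$.* By AM–GM, $\sum_k(1-p_k)s_k\ge\eta\rho(s_1+s_2)$. Since $\eta>\rho_0$, we have $1-\eta\rho\le(2-\sqrt2)p$. These two inequalities give the claim.

(iii) *We have $u_k(1+\omega)\le K$.* Recall that $\omega^2<1-\sqrt2/(1+\rho)$. If $\rho\le0.7$, then $\omega<0.411$ and $u_k<0.829$. If $\rho>0.7$, then $\omega<0.542$ and
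$$p_k\le1-\rho^2\le0.7\big(1-(\rho-\rho_0)/\sqrt2\big)\le0.7p.$$
In both cases the product is below $1.17<K$.

Lemma 1(a) and (iii) give

$$r_k\le K+u_k\max\{A_k,B_k\}+(K-u_k)\min\{A_k,B_k\}. \tag{14}$$

If $c_k\ge s_k$ for some $k$, then (14) shows that the greedy choice suffices. So assume $B_k\le A_k$ for both users, and choose

$$(\lambda_1,\lambda_2)=\begin{cases}(\frac12,\frac12),&u_2\le K/2,\\ (\sqrt2u_1u_2,\ 1-u_2/K),&u_2>K/2.\end{cases}$$

Both values are at most $\frac12$, so $J_k-1\ge(A_k+B_k)/2$. If $u_k\le K/2$, then $r_k\le1+u_k(A_k+B_k)\le KJ_k$. If $u_2>K/2$, then (14) says exactly that $r_2\le KJ_2$. This verifies (11a).

For (11b), we first claim that

$$\lambda_1\ge\sqrt2u_1u_2,\qquad \sqrt2(1-\lambda_1)\lambda_2\ge u_1u_2. \tag{15}$$

For $u_2\le K/2$ this follows from (i). For $u_2>K/2$, the second inequality is equivalent to $u_1u_2(2+1/\lambda_2)\le\sqrt2$. By (i), $u_1\le(2\sqrt2-2-u_2)/(1-u_2)$. It is therefore enough that

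$$C(u)=\sqrt2(1-u)(K-u)-u(2\sqrt2-2-u)(3K-2u)$$

be positive on $[0,1]$. This cubic is convex there, with $C(0.642)>0.0037$ and $|C'(0.642)|<0.0005$. Its tangent at $0.642$ proves positivity.

The right sides of (4c) and (11b) are, respectively,

$$1+\sum_ku_k(A_k+B_k)+u_1u_2\big[B_1(A_2+B_2)+A_1B_2\big],$$

$$1+\sum_k(J_k-1)+\lambda_1B_1(J_2-1)+(1-\lambda_1)\lambda_2A_1B_2 .$$

We show that the first is at most $\sqrt2$ times the second. For the product terms this follows from (15). For the linear terms it suffices that

$$(u_2-1/\sqrt2)(A_2+B_2)\le(1/\sqrt2-u_1)(A_1+B_1).$$

This is trivial if $u_2\le1/\sqrt2$. Otherwise, by (i) and (ii), the left side is at most

$$(2u_2-\sqrt2)A_2\le(u_2-2+\sqrt2)A_2\le(2-\sqrt2-u_1)A_1,$$

which is at most the right side. Hence $x_1x_2=r_1r_2/\sqrt2$ satisfies (11b).

### D. Proof of Lemma 1(d)

We work in nats. Let $e_\theta=\theta^\theta(1-\theta)^{1-\theta}$ and $\Lambda(\theta)=-\ln(1-e_\theta)$.

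*Step 1: reduction to one variable.* We show that

$$(1-\theta)\ln F+\theta\ln\sigma^2-\Psi_\theta\le\Phi_0:=\max_{0<u<1}\ln\frac{(1-u)u^\theta}{e_\theta(1-e_\theta)^\theta}. \tag{16}$$

Taking $u=1-e_\theta$ shows that $\Phi_0\ge0$. So we may assume $\mu>0$ and use (7). Let

$$\Gamma(\beta)=\max_{0<\tau\le1}\big[(1-\theta)\ln(1-\beta\tau)+\theta\ln\tau\big].$$

This equals $(1-\theta)\ln(1-\beta)$ for $\beta\le\theta$, and $\ln e_\theta-\theta\ln\beta$ for $\beta\ge\theta$. Since $B/L\le\beta$, the left side of (16) is at most

$$\Xi=(1-\theta)\ln(1-u)+\theta\ln\frac{u(1-u)}D-\max\{(1-\theta)\ln(1-\alpha),\Gamma(\beta)\}.$$

Both entries of the maximum are strictly decreasing functions. Lower $\alpha$ or $\beta$ until the entries are equal, which leaves the maximum unchanged. The new values satisfy $\alpha\le\beta$, with equality if $\beta\le\theta$. If now $u\ge\alpha$, the original $\Xi$ was at most zero. Otherwise $D$ has not increased, so $\Xi$ has not decreased.

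If $\alpha=\beta<\theta$, hold $w=(1-u)/(1-\alpha)$ fixed and raise $\alpha=\beta$ to $\theta$. This does not decrease $\Xi$, because

$$\frac D{u(1-u)}=1+\frac{(w-1)^2}{w\,((1-\alpha)^{-1}-w)} .$$

We may thus assume $\beta\ge\theta$ and $(1-\alpha)^{1-\theta}\beta^\theta=e_\theta$. Put $v=(1-\alpha)/\beta$. Then

$$1\le v\le\frac{1-\theta}\theta,\qquad\beta=e_\theta v^{\theta-1},\qquad\alpha=1-e_\theta v^\theta\ge\theta,$$

$$\Xi=\ln(1-u)+\theta\ln u-\theta\ln\big(\alpha+u(v-1)\big)-\ln e_\theta .$$

Maximize this expression over $u\in(0,1)$ and over the range of $v$. The maximum is attained.

The derivative in $u$ has the sign of $\theta\alpha(1-u)-u\alpha-u^2(v-1)$. This quantity decreases in $u$, and at $u=\theta\beta$ it equals $\theta(1-\beta)(\alpha-\theta\beta)>0$. So a maximizer has $u>\theta\beta$. At such a point,
$$\partial_v\big(\alpha+u(v-1)\big)=u-\theta\beta>0,$$
so $\Xi$ is strictly decreasing in $v$. The maximizer therefore has $v=1$, which proves (16).

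*Step 2: the one-variable inequality.* The maximum in (16) is at $u=\theta/(1+\theta)$. The maximum of $(1-\theta)\ln(1-\xi^2)+\theta\ln(1+\xi)$ is at $\xi=\theta/(2-\theta)$. The two maxima add up to

$$\theta\Lambda(\theta)-\psi(\theta),\qquad\psi(\theta)=(1+\theta)\ln(1+\theta)+(2-\theta)\ln(1-\theta/2).$$

We must show that this is at most $b_0=\frac14\ln2$. We have $\psi(0)=\psi'(0)=0$ and
$$\psi''=\frac3{2+\theta-\theta^2}\ge\frac32-\frac34(\theta-\theta^2).$$
Hence $\psi\ge\frac34\theta^2-\frac18\theta^3+\frac1{16}\theta^4\ge0$.

The function $e_\theta$ is log-convex, so $1-e_\theta$ is concave and $\Lambda$ is convex. For $\theta\le0.1$, concavity gives $1-e_\theta\ge2.77\,\theta>e\theta$. Then $\theta\Lambda\le\theta\ln\frac1{e\theta}\le e^{-2}<b_0$.

For $\theta\in[0.1,0.5]$ it suffices that

$$d(\theta)=\frac{b_0}\theta+\Big[\frac{3\theta}4-\frac{\theta^2}8+\frac{\theta^3}{16}-\Lambda(\theta)\Big]\ge0 .$$

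The bracket is concave. On an interval $[\theta',\theta'']$, the function $b_0/\theta$ lies below its chord by at most $\epsilon=b_0(\theta'^{-1/2}-\theta''^{-1/2})^2$. So $d\ge\min\{d(\theta'),d(\theta'')\}-\epsilon$ on that interval. Direct evaluation gives:

| $\theta$ | 0.10 | 0.18 | 0.25 | 0.31 | 0.36 | 0.42 | 0.50 |
|---|---|---|---|---|---|---|---|
| $\Lambda(\theta)$, rounded | 1.28182 | 0.97852 | 0.84368 | 0.77312 | 0.73452 | 0.70617 | 0.69315 |
| lower bound on $d(\theta)$ | 0.52 | 0.115 | 0.030 | 0.0082 | 0.0035 | 0.0039 | 0.0049 |
| upper bound on $\epsilon$, to the next point | 0.113 | 0.023 | 0.0073 | 0.0030 | 0.0027 | 0.0029 | |

On each interval, $\epsilon$ is smaller than both endpoint values of $d$. This proves Lemma 1(d) and completes the proof of Theorem 1. ∎

## IV. The Half-Duplex Case

We do not compute optimal input laws. Instead, the schemes reuse the law of $(S_1,X_1)$ supplied by the outer bound, so that the information carried by the switch appears on both sides of the comparison.

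### A. Achievability

Fix a law of $(S_1,X_1,X_2)$ as in Section II, with $\gamma>0$. In all three schemes user 2 stays in transmit mode. When we apply (1), $V_1$ is constant. We take $V_2=X_2$ if $S_1=0$ and $c>s$, and $V_2$ constant otherwise.

**Scheme A.** With $U=(S_1,X_1)$, the region (1) contains the point $\big(0,\min\{I_D,I(X_1,X_2;Y_3)\}\big)$. This is partial DF with random switching, as in [4], [8].

**Scheme B.** Keep the law of $(S_1,X_1)$. Given $(S_1,X_1)$, let $X_2$ be $\mathcal{CN}(0,P_{S_1})$, where $\gamma P_0+(1-\gamma)P_1\le1$. Let $I_B$ be the resulting value of $I(X_1,X_2;Y_3)$, and put

$$g=\gamma\log(1+mP_0)+(1-\gamma)\log(1+sP_1)-\log(1+s).$$

We claim that for $0<y\le g$, a nonnegative pair with $R_2=\log(1+s)+y$ is achievable if

$$R_1+R_2\le I_B-\frac yg(1-g)^+,\qquad\text{or if}\qquad R_1=0\ \text{ and }\ R_2\le I_B. \tag{17}$$

To see this, take $U=S_1$. The bound (1b) equals $\log(1+s)+g$, and (1d) equals $I_B$. The bound (1c) equals

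$$I(X_1,X_2;Y_3|S_1)+\gamma\log\frac{1+mP_0}{1+sP_0}\ge I_B-1+g.$$

It is also at least (1b), which settles the case $R_1=0$.

In general, include a time-sharing variable in $U$. Use this law with probability $y/g$, and independent unit-power Gaussian inputs without cooperation otherwise. The latter have sum information $\log\Sigma_0\ge I_B$. Now (1b) equals $R_2$, and both sum bounds are at least $I_B-\frac yg(1-g)^+$. Constraint (1a) follows, because (1c) never exceeds the sum of (1a) and (1b). This proves (17).

We will combine (17) with the following consequence of AM–GM:

$$0<y\le g-\delta,\quad \delta\ge0\quad\Longrightarrow\quad\frac yg(1-g)^+\le\big((1-\sqrt\delta)^+\big)^2. \tag{18}$$

**Scheme C.** Let $I_G$ be the value of $I_B$ for $P_0=P_1=1$. Use the forwarding scheme of Section III-C, with user 1's codebook drawn from the law of $(S_1,X_1)$. Its noiseless link has rate $I_G-\log(1+s)$.

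Decoding user 1 reveals the listening times to the destination, so CF can be applied to those samples. This achieves all nonnegative pairs with

$$0\le R_2-\log(1+s)\le\gamma\log\frac{1+s+c(1-\tau)}{1+s},\qquad R_1+R_2\le I_G+\gamma\log\tau. \tag{19}$$

### B. Upper Bound

By symmetry it suffices to prove $\mathcal C\subseteq\mathcal O_2$. Given a code, let $(S_1,X_1,X_2)$ be the inputs at a uniform time $Q$. Define $\Delta$ as in Section III-B, and let $\sigma^2=2^{-\Delta/\gamma}$, with $\sigma=1$ if $\gamma=0$. Inequality (8) still holds and gives (5b).

For (5a), introduce the fictitious observation
$$Y_t'=(1-S_{1,t})\sqrt{m-c}\,X_{2,t}+Z_t'',$$
where the $Z_t''$ are new independent $\mathcal{CN}(0,1)$ noises. Apply (9) with $\bar Y_t=(Y_{1,t},Y_t')$ in place of $Y_{1,t}$, also inside $\Theta_t$.

Then $\Theta_t$ determines $(S_{1,t},X_{1,t})$, and $(\Theta_t,W_2)$ determines $X_{2,t}$. Inequality (10) is unaffected, because the new noises do not enter the actual channel. There are three contributions to (9).

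- The term $I(W_2;\bar Y^n|\Omega)$ is at most $n\gamma I(X_2;\sqrt mX_2+Z_1|S_1=0)$.
- The slots with $S_1=1$ contribute at most $n(1-\gamma)I(X_2;Y_3|X_1,S_1=1)$ to the sum.
- The slots with $S_1=0$ contribute at most $n\gamma\log f$, as we now show.

Let $\Theta=(\Theta_Q,Q)$, and condition on $S_1=0$. Under this conditioning $Z_1$ is still $\mathcal{CN}(0,1)$ and independent of $X_2$. By (10),
$$h(Z_1|\Theta,W_2,S_1=0)\ge\log(\pi e\sigma^2).$$
Lemma 2 supplies a variable $G$ with $\operatorname{Re}\mathbb E[GZ_1^*]\ge\sigma$. We may take $(G,Z_1,\Theta,W_2)$ independent of $Z''$.

From $\bar Y$ one can compute $\sqrt mX_2+\hat Z$, where $\hat Z=\sqrt{c/m}\,Z_1+\sqrt{1-c/m}\,Z''$. The variable

$$\hat G=\big(\sqrt{c/m}\,\sigma G+\sqrt{1-c/m}\,Z''\big)/\hat\sigma$$

is $\mathcal{CN}(0,1)$, is independent of $(\Theta,W_2)$, and satisfies $\operatorname{Re}\mathbb E[\hat G\hat Z^*]\ge\hat\sigma$. Lemma 3, with $m$ in place of $c$, gives the claimed contribution. This proves (5a).

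### C. Gap

Fix $(R_1,R_2)\in\mathcal O^{\rm(HD)}$. By (5b), $R_1+R_2\le\log\Sigma_0+1$. If $R_k-\frac12\le\log(1+s_k)$ for both users, the shifted pair therefore lies in the noncooperative MAC region. Otherwise we may assume

$$y:=R_2-\tfrac12-\log(1+s)>0 .$$

Since $\mathcal C$ is closed, we may also assume that (5) holds for a particular law and $\sigma$. Necessarily $\gamma>0$. Define $\xi\in[0,1)$ and $\varphi\ge f$ by

$$I(X_2;Y_3|X_1,S_1)=\log\big[(1+s)(1-\xi^2)\big],\qquad\varphi=\frac{F(sP,mP,\hat\sigma)}{1+sP}.$$

We first establish three estimates.

*First estimate.* Raising the gain from $s$ to $m$ increases the mutual information of an input of power $P$ by at most $\log\frac{1+mP}{1+sP}$. This follows by writing the increase as the conditional information in a second observation of gain $m-s$. Thus (5a) gives

$$y\le\log(1-\xi^2)+\gamma\log\varphi-\tfrac12. \tag{20}$$

*Second estimate.* We claim that

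$$I(X_1,X_2;Y_3)\le I_G+\log(1+\xi). \tag{21}$$

This refines, and extends to dependent inputs, the one-bit Gaussian-input bound of Zamir and Erez [16].

Let $E=(\sqrt sX_2+Z_3)/\sqrt{1+s}$. Then $\mathbb E|E|^2\le1$ and $h(E|X_1,S_1)=\log[\pi e(1-\xi^2)]$. Take $G$ from Lemma 2, independent of $(X_1,S_1)$. With an independent $G'\sim\mathcal{CN}(0,1)$, put

$$Y^G=\sqrt{s_1}X_1+\sqrt{1+s}\,\big(\kappa G+\sqrt{1-\kappa^2}\,G'\big).$$

Then $h(Y^G)=I_G+\log(\pi e)$, and

$$h(Y_3)-h(Y^G)=h(Y_3|Y^G)-h(Y^G|Y_3)\le\log\frac{2-2\kappa\sqrt{1-\xi^2}}{1-\kappa^2}. \tag{22}$$

Choosing $\kappa^2=(1-\xi)/(1+\xi)$, or letting $\kappa\uparrow1$ if $\xi=0$, proves (21).

*Third estimate.* We claim that

$$s>\tfrac18\quad\Longrightarrow\quad\gamma\log\varphi\le\gamma\log z(\sigma^2)+\tfrac12. \tag{23}$$

Write $z=z(\sigma^2)$ and
$$q=\frac{sP}{1+sP},\qquad \chi=\frac{P(1+s)}{1+sP}=1+(P-1)(1-q).$$
Since $m(1-\hat\sigma^2)=c(1-\sigma^2)$, Lemma 1(b) gives $\varphi\le\frac43(1+\chi(z-1))$. The bound $F\le L$ gives $\varphi\le1+q+\chi(z-1)$. Hence

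$$\varphi/z\le\tfrac43\max\{\chi,1\}\qquad\text{and}\qquad\varphi/z\le\max\{\chi,1+q\}.$$

We need $\varphi/z\le w:=2^{1/(2\gamma)}$. Note that $w\ge\max\{\sqrt2,2^{P/2}\}$, because $\gamma P\le1$. If $P\le1$, the first bound suffices.

For $1<P\le2$ we have $\chi\le P\le2^{P/2}$. For $P>2$, the assumption $s>\frac18$ gives $\chi\le0.9P\le2^{P/2}$. So the second bound suffices unless $1+q>w$.

In that remaining case put $t=w-\sqrt2$. Then $1-q<0.586-t$. The tangent to $2^{P/2}$ at $P=1$ gives $P-1\le2.041\,t$. Therefore

$$\tfrac43\chi\le\tfrac43+2.73\,t(0.586-t)\le\tfrac43+t+0.034<w,$$

which proves (23).

It remains to treat three regimes.

*Regime 1: $R_1\ge\frac12$ and $s\le\frac18$.*

Use Scheme B with $P_0=1/\gamma$ and $P_1=0$. Since $\varphi\le1+m/\gamma$, (20) gives $y\le g-\delta$ with $\delta=\frac12-\log\frac98>0.33$.

To compare sum rates, generate the new input of user 2 independently of the old variables given $S_1$. Give the new output $Y^B$ the noise $Z_3/2+\sqrt3\,G'/2$. Then $\mathbb E|Y_3-Y^B|^2\le1+2s$ and $h(Y^B|Y_3)\ge\log(3\pi e/4)$. As in (22),

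$$I(X_1,X_2;Y_3)-I_B\le\log\frac{4(1+2s)}3\le\log\frac53<0.74 .$$

Since $0.74+(1-\sqrt{0.33})^2<1$, (17) and (18) show that $(R_1-\frac12,R_2-\frac12)$ is achievable.

*Regime 2: $R_1\ge\frac12$ and $s>\frac18$.*

Put $\delta=-\log(1-\xi^2)$ and $\ell=\log(1+\xi)\le1$. By (5b), (20), (21) and (23),

$$y\le\gamma\log z(\sigma^2)-\delta,\qquad R_1+R_2\le I_G+\gamma\log\sigma^2+\ell .$$

If the second entry attains the maximum in $z(\sigma^2)$, Scheme C with $\tau=\sigma^2$ achieves the shifted pair.

Otherwise use Scheme B with $P_0=P_1=1$, for which $g=\gamma\log z(\sigma^2)$. By (17) and (18), it suffices that $\ell+((1-\sqrt\delta)^+)^2\le1$. This is clear for $\delta\ge1$. For $\delta<1$ we have $\xi^2<\frac12$, so $\ell<0.78$. Also $\sqrt\delta\ge\xi\sqrt{\log e}\ge0.83\,\ell$. The claim follows because $(1-0.83\,\ell)^2\le1-\ell$ for $0\le\ell\le0.95$.

*Regime 3: $R_1<\frac12$.*

The target is $(0,R_2-\frac12)$. If $f^\gamma\le\sqrt2$, Scheme A achieves it by (5). So assume $f^\gamma>\sqrt2$.

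Since $f\le1+sP/(1+sP)<2$, we obtain $\gamma>\frac12$, $P<2$ and $sP>1/\sqrt2$. Thus $s>\frac18$, and (23) applies. Lemma 1(c) gives

$$\sigma^2\le\hat\sigma^2\le1-(f-1)(\varphi-1)\le f(2-f).$$

We claim that $\sigma^{2\gamma}(1+\xi)\le\sqrt2$.

- Suppose $\xi\le1/\sqrt2$. Concavity gives $f^\gamma+(2-f)^\gamma\le2$. Hence $\sigma^{2\gamma}\le f^\gamma(2-f^\gamma)\le2(\sqrt2-1)$, which suffices.
- Suppose $\xi>1/\sqrt2$. Then (20) and $y>0$ force $\varphi>2\sqrt2$. Hence $\sigma^2<1-(\sqrt2-1)(2\sqrt2-1)<\frac14$, and $\sigma^{2\gamma}<\frac12$.

We can therefore choose $\tau\in[\sigma^2,1]$ with
$$\tau^\gamma=\lambda\sigma^{2\gamma},\qquad \lambda=\max\{1,(1+\xi)/\sqrt2\}.$$
By (5b) and (21),

$$R_2-\tfrac12\le I_G+\gamma\log\tau .$$

Since $(1+\xi)(1-\xi^2)\le\frac{32}{27}<\sqrt2$, we have $\lambda(1-\xi^2)\le1$. Monotonicity of $\tau z(\tau)$, together with (20) and (23), yields

$$\gamma\log z(\tau)\ge\gamma\log z(\sigma^2)-\log\lambda\ge y .$$

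If the second entry attains the maximum in $z(\tau)$, use Scheme C. Otherwise use Scheme B with $P_0=P_1=1$ and the second alternative in (17). Either way the target is achieved, and Theorem 2 follows. ∎

## V. Conclusions

For the two-user Gaussian cooperative MAC with independent noises, we reduced the capacity gap from 2 bits to 1/4 bit in FD, and from 4.82 bits to 1/2 bit in HD, for all channel gains. The converses rest on one tradeoff: a user's rate can exceed what DF allows only if noise from a cooperation link reaches the destination, and that noise lowers the sum rate. We do not claim that either constant is optimal. The exact capacity regions for general gains, and a closed-form HD outer bound with the same gap, are left open.
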